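# How Fast Does RoPE Fray? Stable Rank as the Exponent of Sink Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models with Rotary Positional Embedding (RoPE) lose their attention sink soon after the training length $L$. Wertheimer et al. (2026) attribute this to dispersal of the key cluster, which they measure by stable rank. We determine the rate of the collapse in their geometric model: a rank-one key cluster, a sink key at the origin, and a query fitted to hold the sink for $L$ tokens. For any frequency schedule, and keys whose energy is spread over frequencies, we bound the sink weight at every longer length above and below in terms of stable rank. Both bounds have optimal leading constants, and they turn the two design criteria behind RoPE-ID into one necessary and sufficient condition. For wide heads with standard RoPE, the odds against the sink grow like $(n/L)^r$ at length $n$, where $r$ is the stable rank of the rotated keys at the training length. For the minimum-norm query we obtain the whole limiting curve in closed form. For RoPE-ID we prove that the exponent is one.

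## 1 Introduction

Many attention heads place most of their weight on a sink token when they have nothing to retrieve. Wertheimer et al. (2026) give a geometric account of this behavior. Keys and queries form two tight, opposed clusters, so ordinary logits are negative. The sink key lies near the origin and wins with a logit near zero. On long inputs RoPE disperses the clusters, and the sink stops winning.

That work proves that the stable rank of a rank-one cluster increases as the input length tends to infinity. It also measures a sharp fall in sink weight just past the training length. The theorem does not explain the measurement, since it involves neither the query nor the training length. Nor do the frequencies force such an early failure: the slowest wavelength of Llama3 is about 300 times its training length.

We ask how fast the sink fails when the query has been fitted to hold it for $L$ tokens, and whether stable rank determines the rate. Let $Z(n)$ be the odds against the sink at length $n$. If the logits did not depend on distance, softmax dilution would give $Z(sL)=sZ(L)$. For standard RoPE, a key with equal energy in all planes, and the minimum-norm query, we prove that in the wide-head limit

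$$
\frac{Z(sL)}{Z(L)}\;\longrightarrow\;F_r(s):=1-\frac{P_c'(2s-1)}{2c\,Q_c'(2s-1)},\qquad c=\frac{r-1}{2},\quad s>1. \tag{1}
$$

Here $P_c,Q_c$ are the Legendre functions and $r$ is the limiting stable rank of the rotated keys at length $L$. The function $F_r$ grows like $s^r$. The base and training length of Llama3 correspond to $r\approx3.2$. At $r=3$, a sink weight of $0.80$ at length $L$ becomes $0.18$ at $2L$ and $0.016$ at $4L$.

Behind this formula is a bound that holds at finite width, for every frequency schedule, and at every iterate of gradient descent (Theorem 1). We then derive (1) (Theorem 2), and show that RoPE-ID leaves only dilution, with an error controlled by the number of rotations in the training window (Theorem 3).

## 2 Background and Related Work

**Position Encoding.** RoPE (Su et al., 2021) splits $\mathbb R^d$ into $d/2$ planes. The matrix $R_m$ rotates plane $k$ by the angle $m\theta_k$. Standard RoPE takes $\theta_k=\theta^{-2(k-1)/d}$ for a base $\theta$. Partial RoPE sets some frequencies to zero (Barbero et al., 2024). RoPE-ID does this too, and makes every remaining plane turn at least twice within the training window. We allow arbitrary $\theta_k\in[0,1]$.

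**Context Length Extension.** Liu et al. (2024) trace extrapolation failure to planes that do not complete a period in training. Men et al. (2024) relate usable length to the base. Wertheimer et al. (2026) argue, without proof, for two criteria: cluster separation should have a positive floor, and this floor should be reached within the training length. Logarithmic temperature scaling is an established remedy for dilution (Chiang and Cholak, 2022; Peng et al., 2023). Wang et al. (2026) study head-dependent scaling and the infinite-width mean logit.

Two recent analyses are closest to ours. Singh et al. (2026) obtain a dilution law for fixed-offset retrieval. They assume the form of the learned query and fit the constants empirically. Wu et al. (2026) bound the mean and variance of the high-frequency part of a logit and then use a Gaussian approximation. We derive the query from the training objective, and control the exponential moments that softmax requires. This exposes a decay faster than dilution and identifies its exponent.

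**Sink Tokens** were identified by Xiao et al. (2023). Jonasson (2025) shows empirically how mean keys and queries in slow planes support them. Súkeník et al. (2026) compare the costs of sink and diagonal attention patterns.

**Mathematical Tools.** Lemma 1 adapts the classical Riesz product argument for lacunary series (Zygmund, 1959, Ch. V). The density behind (1) is, on $[0,1]$, the known high-temperature limit of the Jacobi $\beta$-ensemble with constant weight (Trinh and Trinh, 2020; Forrester and Mazzuca, 2021). The integral representation we use is its Markov–Krein relation with a beta distribution (Nakano et al., 2024). We verify the properties we need directly. Our contribution here is to show that this density governs a fitted RoPE head.

## 3 Analysis

We describe the model, compute stable rank at finite length, and then relate it to sink weight. Proofs are in the Appendix. Logarithms are natural. The constants in $C$ and $O(\cdot)$ are absolute unless stated otherwise.

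### 3.1 A Sink Head

Before rotation, every ordinary key equals a unit vector $v$. Write $\alpha_k$ for its norm in plane $k$. The sink key is zero. All scale factors are absorbed into the query $q$, which does not depend on position. The logit at distance $m$, the odds against the sink, and the sink weight are

$$
f_q(m)=\langle q,R_mv\rangle,\qquad Z_q(n)=\sum_{m=0}^{n-1}e^{f_q(m)},\qquad w_q(n)=\frac1{1+Z_q(n)}.
$$

Since $w_q$ decreases in $n$, its smallest value in the training window is $w_q(L)$. We call $q$ **fitted** if it is of either of the following kinds.

- A **cheapest** query minimizes $\|q\|$ subject to $w_q(L)\ge w_0$, for some $w_0\in(\frac1{L+1},1)$.
- A **trained** query is reached from $0$ by finitely many steps $q\leftarrow q-\gamma\nabla\log Z_q(L)$ or $q\leftarrow\gamma q$, in any order, with a separate $\gamma\in(0,1]$ for each step.

The second kind includes every iterate of gradient descent on $-\log w_q(L)$ with learning rates at most one, with or without interleaved weight decay.

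We use four quantities:

$$
S(n)=\sum_{\theta_k\le1/n}\alpha_k^2,\qquad
\eta=\sup_{x>0}\sum_{x<\theta_k\le2x}\alpha_k^2,\qquad
\Lambda=\log\frac{L}{Z_q(L)},\qquad
A=\frac{\eta\Lambda}{S(L)}.
$$

Here $S(n)$ is the key energy in planes that are slow at length $n$, including RoPE-free planes. We always assume $S(L)>0$. The number $\eta$ is the largest energy in one octave of nonzero frequencies. The sink strength $\Lambda$ is $\log L$ plus a constant when the sink weight is fixed.

Our error terms depend only on $A$, which is bounded when key energy is spread over the octaves. For example, an even spread under standard RoPE with $d\ge\log\theta$ gives $\eta=O(1/\log\theta)$.

### 3.2 Stable Rank at Finite Length

Let $X\in\mathbb R^{n\times d}$ have all rows equal to $v^\top$, and let $\mathcal R(X)$ be its image under RoPE. Write

$$
\operatorname{sr}(n)=\frac{\|\mathcal R(X)\|_F^2}{\|\mathcal R(X)\|_2^2}.
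$$

Then $\operatorname{sr}(n)^{-1/2}$ is the first singular value ratio studied by Wertheimer et al. Let $\mathbb E_n$ denote the average over $m=0,\dots,n-1$.

The fast part of the rotated cluster is subgaussian, however closely the frequencies are packed.

**Lemma 1.** *Let $y$ be supported on planes with $\theta_k>1/n$. Put $g(m)=\langle y,R_mv\rangle$ and $\sigma^2=3\eta\|y\|^2$. Then*

$$
\mathbb E_ne^{g}\le13e^{\sigma^2/2},\qquad \mathbb E_ng^2\le44\sigma^2.
$$

*If $\sigma\le1$, then also $\mathbb E_n(\cosh g-1)\le22\sigma^2$.*

Stable rank therefore measures the energy that has not yet rotated.

**Lemma 2.** *For every $n\ge1$, $\;1/\operatorname{sr}(n)=S(n)+O(\eta)$.*

### 3.3 The Impact of Stable Rank on Sink Weight

A fitted query points almost directly away from the centroid of the training keys. For a finite real sequence $a$, write $\mu_a=\sum_ja_jR_jv$. Let $u$ be the uniform distribution on $\{0,\dots,L-1\}$.

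**Lemma 3.** *Every fitted query has the form $q=-\lambda\mu_\nu$, where $\nu$ is a probability distribution on the training window, $0\le\lambda\le3\Lambda/S(L)$, and $\|\mu_\nu-\mu_u\|^2\le18\eta$.*

The query thus relies on planes that are slow at length $L$ but fast at length $2L$. To measure the resulting damage, define

$$
\mathcal E(n)=\log\frac{Z_q(n)}{Z_q(L)}-\log\frac nL,\qquad
\Delta(n)=\Lambda\left(1-\frac{\operatorname{sr}(L)}{\operatorname{sr}(n)}\right).
$$

The first quantity is the loss in log-odds beyond dilution. The second depends only on sink strength and stable rank.

**Theorem 1.** *For every frequency schedule, every fitted query, and every $n\ge L$,*

$$
\Delta(n)-C(1+A^2)\;\le\;\mathcal E(n)\;\le\;2\Delta(n)+C(1+A^2).
$$

*The coefficients $1$ and $2$ of $\Delta(n)$ cannot be improved, even if the error is replaced by an arbitrary function of an upper bound on $A$.*

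For bounded $A$, we conclude that $Z_q(n)=O(n/L)\,Z_q(L)$ for all $n\ge L$ **if and only if**

$$
\frac{\operatorname{sr}(L)}{\operatorname{sr}(n)}\ge1-O\!\left(\frac1\Lambda\right)\quad\text{for all }n\ge L. \tag{2}
$$

Here the constants may depend on the bound for $A$. For large $\Lambda$, condition (2) contains both criteria of Wertheimer et al. It also supplies their tolerance. At fixed sink weight, the singular value ratio at length $L$ must be within relative error $O(1/\log L)$ of its floor.

### 3.4 The Exact Collapse Curve

When many geometrically spaced frequencies lie near $1/L$, the lower bound of Theorem 1 gives the true rate.

**Theorem 2.** *Consider a sequence of heads and fitted queries with $L\to\infty$, $\Lambda\to\infty$ and $A\le A_0$. Suppose that, for some $r>1$ and all $0<a<b$,*

$$
\frac{\Lambda}{S(L)}\sum_{a<L\theta_k\le b}\alpha_k^2\;\longrightarrow\;(r-1)\log\frac ba. \tag{3}
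$$

*Fix $s>1$ and put $n=\lfloor sL\rfloor$.*

*(a) We have* $\displaystyle\limsup\left|\log\frac{Z_q(n)}{Z_q(L)}-r\log s\right|\le C(1+A_0^2)$.

*(b) If the queries are cheapest, then $Z_q(n)/Z_q(L)\to F_r(s)$, with $F_r$ as in (1).*

Section 5 verifies (3) for standard RoPE with $r=\lim\operatorname{sr}(L)$.

The mechanism is as follows. Geometric frequencies make the inner product of two rotated keys logarithmic in their distance. The logit profile is then the logarithmic potential of a positive charge on the training window. Inside the window, fitting keeps this potential nearly level. Outside, every step moves away from all of the charge, so the logits rise. This places the collapse at the scale of $L$.

## 4 Method

The analysis gives a guarantee for RoPE-ID and a rule for choosing its temperature. If no nonzero frequency is slow at length $L$, then $S(n)=S(L)$ for all $n\ge L$, and the source of the collapse disappears.

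**Theorem 3.** *Suppose every plane is RoPE-free or turns at least $\tau\ge1$ times in $L$ tokens. For every fitted query and every $n\ge L$,*

$$
|\mathcal E(n)|\le C\,\frac{A+A^2}{\tau}.
$$

*If $\Lambda>0$ and $\beta=1+\Lambda^{-1}\log(n/L)$, then*

$$
\left|\log\frac{Z_{\beta q}(n)}{Z_q(L)}\right|\le C\beta^2\,\frac{A+A^2}{\tau}.
$$

The first bound is uniform in $n$. It needs no separation or irrationality assumption on the frequencies.

The second bound identifies the coefficient in logarithmic temperature scaling as the reciprocal of sink strength. For $L=4096$ and sink weight $1/2$, it gives $\beta\approx1+0.12\log(n/L)$. For comparison, the RoPE-ID implementation uses $(1+0.1\log(n/L))^2$.

## 5 Results

We now take the **flat key** $\alpha_k^2=2/d$, which is the synthetic cluster used by Wertheimer et al. Rotate a fraction $\chi$ of the planes, with frequencies $\theta^{-2(k-1)/(\chi d)}$ for $k\le\chi d/2$. Standard RoPE has $\chi=1$ and HalfRoPE has $\chi=1/2$. For $2\le L<\theta$, put

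$$
r_L=\left(1-\chi\frac{\log L}{\log\theta}\right)^{-1}.
$$

**Corollary 1.** *(a) Let $d\ge\max(\log\theta,4r_L)$. Then $1/\operatorname{sr}(L)=1/r_L+O(1/\log\theta)$. Every fitted query with $w_q(L)\in[\varepsilon,1-\varepsilon]$ satisfies*

$$
\frac1{C'}\left(\frac nL\right)^{r_L}\le\frac{Z_q(n)}{Z_q(L)}\le C'\left(\frac nL\right)^{2r_L-1}\qquad(L\le n\le\theta),
$$

*where $C'$ depends only on $\varepsilon$ and an upper bound for $r_L$.*

*(b) Fix $\chi$ and $\varepsilon$. Suppose that $L$, $\theta/L$ and $d/\log L$ tend to infinity, and that $r_L\to r\in(1,\infty)$. Then $\operatorname{sr}(L)\to r$, and Theorem 2 applies to these queries with the same $r$.*

**Comparing Schedules.** With $\theta=500{,}000$ and $L=8192$, standard RoPE has $r_L\approx3.19$ and HalfRoPE has $r_L\approx1.52$. RoPE-ID has exponent one by Theorem 3. Partial rotation alone therefore slows the collapse but does not remove it.

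**The Collapse Curve.** The standard asymptotics of Legendre functions give $F_r(s)\sim\mathrm{const}\cdot s^r$. At $r=3$ the curve is elementary:

$$
F_3(s)=1+\left(\frac{2s-1}{2s(s-1)}-\log\frac{s}{s-1}\right)^{-1}.
$$

*Table 1: Limiting sink weight, starting from $0.8$ at the training length. These are values of the formulas, not measurements.*

| $n/L$ | 1 | 1.25 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|
| Dilution only | 0.80 | 0.76 | 0.73 | 0.67 | 0.50 |
| RoPE, $r=3$ | 0.80 | 0.64 | 0.43 | 0.18 | 0.016 |

**The Cost of Avoiding Collapse.** Equation (8) below shows that $\|q\|\sqrt{S(L)}=\Lambda+O(1+A^2)$. In Corollary 1(b), replacing $L$ by $\lfloor sL\rfloor$ at fixed sink weight changes both $S(L)$ and $\Lambda$ by a factor $1+o(1)$. A query only $1+o(1)$ times longer would therefore keep the same sink weight up to length $sL$. The collapse comes from fitting to the training window, and avoiding it would cost almost no extra norm.

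**Moving the Key.** The exact curve persists if the key may also adapt from a flat initialization $k_0=\sqrt d\,v_0$. Use logits $\langle q,R_mk\rangle/\sqrt d$, and minimize $\|q\|^2+\|k-k_0\|^2$ subject to sink weight at least a fixed $w_0$. Assume the setting of Corollary 1(b), with $d/\log^3L\to\infty$.

Comparison with $k=k_0$ gives $\|k-k_0\|=O(\log L)$, with a constant depending on $r$ and $w_0$. Hence $v=k/\|k\|$ is within $o((\log L)^{-1/2})$ of $v_0$. The square root of the energy in any frequency band changes by at most this amount, so (3) and the boundedness of $A$ persist. The rescaled query is cheapest for $v$, and Theorem 2(b) applies.

## 6 Discussion

In the rank-one model with spread key energy, the growth of stable rank controls the loss of sink weight at every length. For wide flat heads with standard RoPE, the stable rank at the training length is the exponent of that loss. It can be computed without running the head on a longer input.

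These results concern one head with a position-independent query and a sink key at the origin. We have not tested them on pretrained models, and the absolute constants are too large for the finite bounds to be numerically tight at current sizes. Real keys can also concentrate in a few planes (Jonasson, 2025), which makes $A$ large.

Exact rank one is less essential. Adding isotropic Gaussian noise to the ordinary keys multiplies the expectation of every $Z_q(n)$ by the same factor, so ratios of expected odds are unchanged. The exact exponent at fixed width, and the behavior under unrestricted joint training of keys and queries, remain open.

## A Appendix

### A.1 Geometry of the Rotated Cluster

Write $\hat a(t)=\sum_ja_je^{ijt}$. Plane $k$ of $\mu_a$ has norm $\alpha_k|\hat a(\theta_k)|$. Its contribution to $\langle\mu_a,R_mv\rangle$ is $\alpha_k^2\sum_ja_j\cos((m-j)\theta_k)$.

Let $u_n$ be uniform on $\{0,\dots,n-1\}$, so that $u=u_L$. For $0<t\le1$ we have $|\hat u_n(t)|\le\pi/(nt)$. Summing geometric series over octaves gives, for every $x>0$,

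$$
\sum_{\theta_k\le1/n}\alpha_k^2\,n\theta_k\le2\eta,\qquad
\sum_{\theta_k\ge x}\alpha_k^2|\hat u_n(\theta_k)|\le\frac{2\pi\eta}{nx}. \tag{4}
$$

Split the planes at frequency $1/n$ and use $1-\cos t\le|t|$. This yields

$$
|\langle\mu_{u_n},R_mv\rangle-S(n)|\le9\eta\qquad(0\le m<n). \tag{5}
$$

*Proof of Lemma 1.* For $j\ge0$, let $y_j$ be the part of $y$ with frequencies in $(2^{-j-1},2^{-j}]$, and let $g_j(m)=\langle y_j,R_mv\rangle$. By Cauchy–Schwarz, $|g_j|\le a_j:=\sqrt\eta\,\|y_j\|$. Discard indices with $a_j=0$. By convexity,

$$
e^{3g_j}\le\cosh(3a_j)+\frac{g_j}{a_j}\sinh(3a_j).
$$

**One residue class.** Multiply the right sides over a class $J$ of indices modulo $3$. The product $T(m)$ is positive. Each nonconstant term of its expansion has frequency $\pm t_1\pm t_2\pm\cdots$, where $1/n<t_1\le1$ and $t_{i+1}<t_i/4$. The absolute value of this frequency lies in $(\frac2{3n},\frac43)$. The constant term is $\prod_{j\in J}\cosh(3a_j)$.

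Let $K(x)=\big(\sin(x/4n)/(x/4n)\big)^2$. Its integral is $4\pi n$, its Fourier transform is supported in $[-\frac1{2n},\frac1{2n}]$, and $K\ge0.97$ on $[0,n]$. By Poisson summation, the nonconstant terms contribute nothing to $\sum_{m\in\mathbb Z}K(m)T(m)$. Therefore

$$
\mathbb E_n\exp\Big(3\sum_{j\in J}g_j\Big)\le\frac{4\pi}{0.97}\prod_{j\in J}\cosh(3a_j)\le13\exp\Big(\frac92\sum_{j\in J}a_j^2\Big).
$$

**Combining the classes.** Hölder's inequality gives $\mathbb E_ne^g\le13e^{\sigma^2/2}$. We may assume $\sigma>0$. Applying this bound to $\pm y/\sigma$ gives $\mathbb E_n\cosh(g/\sigma)\le13\sqrt e<22$. The other two claims follow from $x^2\le2\cosh x$ and, for $\sigma\le1$, from $\cosh(\sigma x)-1\le\sigma^2(\cosh x-1)$. ∎

*Proof of Lemma 2.* The number $1/\operatorname{sr}(n)$ is the largest eigenvalue of

$$
\mathbb E_n(R_mv)(R_mv)^\top=\mu_{u_n}\mu_{u_n}^\top+\operatorname{Cov}(R_mv).
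$$

Averaging (5) over $m$ gives $\|\mu_{u_n}\|^2=S(n)+O(\eta)$. It remains to bound the covariance.

Split a unit vector as $y'+y''$, with $y'$ on the planes $\theta_k\le1/n$. By (4), $\langle y',R_mv-v\rangle^2\le2\eta$ for $m<n$. By Lemma 1, $\mathbb E_n\langle y'',R_mv\rangle^2=O(\eta)$. So the covariance has norm $O(\eta)$. ∎

### A.2 Structure of Fitted Queries

Let $\omega$ be the difference between the maximum and minimum of $\langle\mu_u,R_mv\rangle$ over $0\le m<L$. By (5), $\omega\le18\eta$.

**Lemma 3 (formal).** *Every fitted query equals $-\lambda\mu_\nu$ for a probability distribution $\nu$ on $\{0,\dots,L-1\}$, with $0\le\lambda\le3\Lambda/S(L)$ and $\|\mu_\nu-\mu_u\|^2\le\omega$. In particular, $\lambda\eta\le3A$.*

*Proof.* For any $q$, put $p_m=e^{f_q(m)}/Z_q(L)$ for $0\le m<L$. The function $q\mapsto\Lambda(q)$ is concave, vanishes at $0$, and has gradient $-\mu_p$. Its Hessian is minus a covariance of unit vectors, so it has norm at most one.

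If $\theta_k\le1/L$, the phases $m\theta_k$ lie in $[0,1]$. Hence $|\hat p(\theta_k)|\ge\cos\frac12$, and $\|\mu_p\|^2\ge\frac34S(L)$.

Put $b=\mu_p-\mu_u$. Pinsker's inequality, used in both directions, gives

$$
\langle q,b\rangle=\sum_m\Big(p_m-\frac1L\Big)\Big(\log p_m-\log\frac1L\Big)\ge\|p-u\|_1^2\ge\|b\|^2.
$$

Also $|\langle\mu_u,b\rangle|\le\omega$. Thus, for every $\lambda\ge0$,

$$
\langle q+\lambda\mu_u,b\rangle\ge\|b\|^2-\lambda\omega. \tag{6}
$$

**Trained queries.** We prove by induction that $q=-\lambda\mu_\nu$ with

$$
\Lambda(q)\ge\lambda S(L)/3,\qquad\|q+\lambda\mu_u\|^2\le\omega\lambda^2.
$$

At the start, take $\lambda=0$ and $\nu=u$. The step $q\leftarrow\gamma q$ replaces $\lambda$ by $\gamma\lambda$. It preserves the first inequality by concavity and the second by scaling.

A gradient step gives $q'=q-\gamma\mu_p$. Take $\lambda'=\lambda+\gamma$ and $\nu'=(\lambda\nu+\gamma p)/\lambda'$. By the Hessian bound, $\Lambda$ increases by at least $\frac\gamma2\|\mu_p\|^2\ge\gamma S(L)/3$. By (6),

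$$
\|q'+\lambda'\mu_u\|^2=\|q+\lambda\mu_u-\gamma b\|^2\le\omega\lambda^2+2\gamma\lambda\omega-(2\gamma-\gamma^2)\|b\|^2\le\omega\lambda'^2.
$$

**Cheapest queries.** The preceding argument shows that $\Lambda$ is unbounded above. So the convex constraint is strictly feasible, and it excludes $0$. The Karush–Kuhn–Tucker conditions give $q=-\lambda\mu_p$ with $\lambda>0$. Take $\nu=p$.

Concavity gives $0=\Lambda(0)\le\Lambda(q)-\lambda\|\mu_p\|^2$, which bounds $\lambda$. Finally, (6) reads $(1+\lambda)\|b\|^2\le\lambda\omega$. ∎

### A.3 Sink Weight at Finite Width

Let $\Pi$ project onto the planes with $\theta_k>1/L$. By (4), $\|\Pi\mu_u\|^2\le2\pi\eta$. Lemma 3 then gives $\|\Pi\mu_\nu\|^2=O(\eta)$, and hence $\eta\|\Pi q\|^2=O(A^2)$.

*Proof of Theorem 1.* Put $D(n)=\lambda(S(L)-S(n))$.

**Lower bound.** Jensen's inequality and (4) give

$$
\log\frac{Z_q(n)}n\ge-\lambda\langle\mu_\nu,\mu_{u_n}\rangle\ge-\lambda S(n)-2\pi\lambda\eta.
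$$

**Upper bound.** For $m<n$, split $f_q(m)$ into three parts.

- Planes with $\theta_k\le1/n$ contribute at most $-\lambda S(n)+2\lambda\eta$, by (4).
- Planes with $1/n<\theta_k\le1/L$ contribute at most $D(n)$.
- The remainder is $g(m)=\langle\Pi q,R_mv\rangle$. Lemma 1 gives $\log\mathbb E_ne^g\le C(1+A^2)$.

Together, the two bounds say

$$
-CA\le\log\frac{Z_q(n)}n+\lambda S(n)\le D(n)+C(1+A^2).
$$

Use this first at $n=L$, and then at general $n$ with $\mathcal E(n)=\log(Z_q(n)/n)+\Lambda$. We obtain

$$
\lambda S(L)=\Lambda+O(1+A^2),\qquad D(n)-C(1+A^2)\le\mathcal E(n)\le2D(n)+C(1+A^2). \tag{7}
$$

By (4) and the bound on $\Pi\mu_\nu$, we also have $\|\mu_\nu\|^2=S(L)+O(\eta)$. This gives the norm estimate used in Section 5:

$$
\|q\|\sqrt{S(L)}=\lambda S(L)+O(\lambda\eta)=\Lambda+O(1+A^2). \tag{8}
$$

**Passing to stable rank.** By Lemma 2,

$$
D(n)=\frac{\lambda}{\operatorname{sr}(L)}\left(1-\frac{\operatorname{sr}(L)}{\operatorname{sr}(n)}\right)+O(A),\qquad\frac\lambda{\operatorname{sr}(L)}=\Lambda+O(1+A^2).
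$$

Cover the $n$ rows by $\lceil n/L\rceil$ blocks of length $L$. Each block has squared spectral norm $L/\operatorname{sr}(L)$, so $0\le\operatorname{sr}(L)/\operatorname{sr}(n)\le2$. Hence $D(n)=\Delta(n)+O(1+A^2)$, and (7) proves both inequalities.

**Sharpness.** The proofs of Theorem 2 and Corollary 1 use only the estimates just established. In the setting of Corollary 1(b), they show that $\mathcal E(\lfloor sL\rfloor)$ and $\Delta(\lfloor sL\rfloor)$ both eventually equal $(r-1)\log s$ up to an error bounded independently of $s$. So the coefficient $1$ is optimal.

For the coefficient $2$, take $J$ planes with $\theta_k=3^{-k}/L$ and $\alpha_k^2=1/J$. Then $S(L)=1$ and $\eta=1/J$. Fix $A$ and take the cheapest query with $\Lambda=AJ$.

For $m\in[\pi3^JL,\pi3^JL+L]$ and $0\le j<L$, the phase $(m-j)\theta_k$ is within $3^{-k}$ of an odd multiple of $\pi$. So $f_q(m)\ge\lambda(1-\eta)$ at $L$ or more integers $m$. At $n=4\cdot3^JL$, equation (7) then gives

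$$
\mathcal E(n)\ge(2A-\log3)J-O(1+A^2),\qquad\text{while}\qquad\Delta(n)\le AJ.
$$

Taking $A$ large and then $J\to\infty$ rules out every coefficient below $2$. ∎

*Proof of Theorem 3.* Here $f_q=-\lambda S(L)+g$ exactly, with $g(m)=\langle\Pi q,R_mv\rangle$. Apply (4) with $x=2\pi\tau/L$. For every $n\ge L$, it gives

$$
|\mathbb E_ng|\le\lambda\eta/\tau,\qquad\|\Pi\mu_u\|^2\le\eta/\tau,\qquad\omega\le2\eta/\tau.
$$

By Lemma 3, $\sigma^2:=3\eta\|\Pi q\|^2=O(A^2/\tau)$.

Let $t\ge1$. Jensen's inequality gives $\log\mathbb E_ne^{tg}\ge-3tA/\tau$. For the upper bound there are two cases.

- If $t\sigma\le1$, use $e^x\le1+x+2(\cosh x-1)$ and Lemma 1 to get $\log\mathbb E_ne^{tg}\le3tA/\tau+44t^2\sigma^2$.
- If $t\sigma>1$, Lemma 1 gives $\log\mathbb E_ne^{tg}\le\log13+t^2\sigma^2/2\le4t^2\sigma^2$.

Therefore

$$
\log Z_{tq}(n)=\log n-t\lambda S(L)+O\big(t^2(A+A^2)/\tau\big).
$$

The case $t=1$, $n=L$ shows that $\lambda S(L)=\Lambda+O((A+A^2)/\tau)$. Taking $t=1$ and $t=\beta$ proves the two claims. ∎

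### A.4 The Limiting Attention Profile

**Lemma 4.** *Let $c>0$ and $r=2c+1$. There is a positive continuous function $\rho$ on $[0,\infty)$, of bounded variation on $[0,1]$, such that $\int_0^1\rho=1$ and*

$$
\log\rho(x)=2c\int_0^1\log|x-y|\,\rho(y)\,dy+\mathrm{const}\qquad(x\ge0). \tag{9}
$$

*Moreover, $\int_0^s\rho=F_r(s)$ for $s>1$.*

*Proof.* On the upper half-plane, use principal powers to define

$$
\Phi(z)=\frac{\int_{-1}^1(1-t^2)^c(z-t)^{-c}\,dt}{\int_{-1}^1(1-t^2)^c\,dt}.
$$

The function $z^c\Phi(z)$ is analytic at infinity, with value $1$. Integrating the $t$-derivative of $(1-t^2)^{c+1}(z-t)^{-c-1}$ over $[-1,1]$ shows that

$$
(z^2-1)\Phi''=c(c+1)\Phi. \tag{10}
$$

**Boundary values.** By (10), $\Phi$ continues analytically across $\mathbb R\setminus\{\pm1\}$. It is positive on $(1,\infty)$ and equals $e^{-i\pi c}\Phi(|x|)$ for $x<-1$.

The points $\pm1$ are regular singular points with exponents $0$ and $1$. Near $1$ we therefore have $\Phi=a(z)+b(z)(z-1)\log(z-1)$, with $a,b$ analytic and real on the real axis. An expansion of the same form, with complex coefficients, holds at $-1$. So $\Phi$ is continuous on the closed half-plane, and $\Phi'$ has only logarithmic singularities. The integral gives $|\Phi(-1)|=\Phi(1)>0$, and (10) gives $2b(1)=c(c+1)\Phi(1)$.

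On $(-1,1)$ the Wronskian $W=\operatorname{Im}(\Phi'\overline\Phi)$ is constant. Letting $x\uparrow1$ gives

$$
W=\pi b(1)\Phi(1)=\tfrac\pi2c(c+1)\Phi(1)^2>0.
$$

Thus $\Phi$ has no real zero.

**No other zeros.** Suppose $\Phi(z_0)=0$ with $\operatorname{Im}z_0>0$, and put $Y(t)=\Phi(tz_0)$. Multiply the equation for $Y$ by $\overline Y$ and integrate by parts:

$$
-\int_1^\infty|Y'|^2\,dt=c(c+1)\int_1^\infty\frac{|Y|^2}{t^2-z_0^{-2}}\,dt.
$$

If $z_0^{-2}$ is not real, neither is the right side. Otherwise $z_0^{-2}<0$ and the right side is positive. Both cases are impossible.

**The potential identity.** For real $x$, put

$$
\rho_0(x)=\frac{W}{\pi c|\Phi(x)|^2}=\frac{c+1}2\left|\frac{\Phi(1)}{\Phi(x)}\right|^2.
$$

Take the branch of $\log\Phi$ that is real on $(1,\infty)$, and define

$$
H(z)=\log\Phi(z)+c\int_{-1}^1\log(z-y)\rho_0(y)\,dy.
$$

The function $\operatorname{Im}H$ is bounded, harmonic, and continuous up to the real axis. It vanishes on $(1,\infty)$ and is constant on $(-\infty,-1)$. On $(-1,1)$ its derivative is $W/|\Phi|^2-\pi c\rho_0=0$. Hence it vanishes on $\mathbb R$, and so everywhere. Thus $H$ is constant.

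At infinity, $H=c\big(\int_{-1}^1\rho_0-1\big)\log z+o(1)$, so $\int_{-1}^1\rho_0=1$. Taking real parts of $H$ on the real axis proves (9) for $\rho(x)=2\rho_0(2x-1)$. Bounded variation follows from the local integrability of $\Phi'$.

**The integral.** The Legendre functions solve $((z^2-1)y')'=c(c+1)y$ on $z>1$. We use the following standard facts (DLMF, Ch. 14): $P_c$ is analytic at $1$ with $P_c(1)=1$; $Q_c$ is the solution decaying like $z^{-c-1}$; and $(z^2-1)Q_c'\to-1$ as $z\downarrow1$.

The functions $Y_1=(z^2-1)P_c'$ and $Y_2=-(z^2-1)Q_c'$ solve (10). Since $Y_2$ decays at infinity and $Y_2(1)=1$, it equals $\Phi/\Phi(1)$. The constant $Y_1'Y_2-Y_1Y_2'$ equals $c(c+1)$, by its limit at $1$. Therefore

$$
\int_1^z\rho_0=\frac{c+1}2\int_1^zY_2^{-2}=\frac{Y_1(z)}{2c\,Y_2(z)}=-\frac{P_c'(z)}{2c\,Q_c'(z)}.
$$

Set $z=2s-1$ to finish. ∎

### A.5 Convergence to the Collapse Curve

*Proof of Theorem 2.* Put $c=(r-1)/2$. Let $M_L$ be the measure that places mass $\lambda\alpha_k^2$ at $L\theta_k$ for each $\theta_k>0$. By (3) and (7), $M_L$ converges vaguely on $(0,\infty)$ to $2c\,d\xi/\xi$. Every octave has mass at most $3A_0$, so $c=O(A_0)$.

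We will use the following consequence. Suppose $h_L(x,\xi)$ converges locally uniformly to a continuous $h(x,\xi)$. Suppose also that $|h_L|\le B\min(\xi,1/\xi)$ for $|x|\le s$ and $0<\xi\le L$, with $B$ independent of $L$. Then

$$
\int h_L(x,\xi)\,dM_L(\xi)\to2c\int_0^\infty h(x,\xi)\frac{d\xi}\xi\quad\text{uniformly for }|x|\le s. \tag{11}
$$

Indeed, the ranges $\xi<\epsilon$ and $\xi>1/\epsilon$ contribute $O(BA_0\epsilon)$ by the octave bound. On the remaining range, the family $h(x,\cdot)$ is equicontinuous. The same argument applies to integrals restricted to $(0,1]$.

**Part (a).** We have $D(n)=M_L((L/n,1])\to2c\log s$, so (7) gives the lower bound.

For the upper bound, the planes with $\theta_k\le1/L$ contribute to $f_q(m)$ the amount

$$
-\lambda S(L)+\sum_j\nu_j\int_{(0,1]}\Big(1-\cos\frac{(m-j)\xi}L\Big)\,dM_L(\xi).
$$

For $m<n$, the restricted form of (11) bounds every integral here by

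$$
2c\int_0^s\frac{1-\cos t}t\,dt+o(1)\le2c(\log s+C)+o(1).
$$

The other planes add at most $C(1+A_0^2)$ to $\log\mathbb E_ne^{f_q}$, as in Theorem 1. With (7), this gives $\mathcal E(n)\le2c\log s+C(1+A_0^2)+o(1)$.

**A comparison profile for part (b).** Take $\rho$ from Lemma 4. Let $p^\circ_j\propto\rho(j/L)$ be a probability distribution on the training window, and put $f^\circ(m)=-\lambda\langle\mu_{p^\circ},R_mv\rangle$. Then

$$
f^\circ(m)-f^\circ(0)=\int h_L(m/L,\xi)\,dM_L(\xi),\qquad
h_L(x,\xi)=\sum_jp_j^\circ\big[\cos(\xi j/L)-\cos(\xi(x-j/L))\big].
$$

For $|x|\le s$ we have $|h_L|\le(s+2)\xi$. Since $\rho$ has bounded variation, Abel summation gives $|h_L|\le B/\xi$ for $\xi\le L$, with $B$ depending only on $c$. The Riemann sums $h_L$ converge locally uniformly, so (11) applies.

To evaluate the limit, use Frullani's formula

$$
\int_0^\infty\frac{\cos a\xi-\cos b\xi}{\xi}\,d\xi=\log\frac ba\qquad(a,b>0).
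$$

Its truncations are bounded by $2|\log(b/a)|$, so dominated convergence allows us to exchange the two integrals. The limit is $2c\int_0^1\log(|x-y|/y)\rho(y)\,dy$. By (9), there are constants $\kappa_L$ such that

$$
f^\circ(m)=\kappa_L+\log\rho(m/L)+o(1)\quad\text{uniformly for }0\le m\le sL. \tag{12}
$$

**Stability.** The cheapest query is $q=-\lambda\mu_p$, with $p_m\propto e^{f_q(m)}$. Put $\delta=p-p^\circ$ and $y=-\lambda\mu_\delta$. Then $g:=f_q-f^\circ$ satisfies $g(m)=\langle y,R_mv\rangle$. Since $\sum_m\delta_m=0$, Pinsker's inequality and (12) give

$$
\|\delta\|_1^2\le\sum_{m<L}\delta_m(\log p_m-\log p_m^\circ)=\sum_{m<L}\delta_mg(m)+o(1)=-\frac{\|y\|^2}\lambda+o(1).
$$

Thus $\|\delta\|_1\to0$, and $\eta\|y\|^2\le3A_0\|y\|^2/\lambda\to0$.

**Extension past the window.** Use $\sum_m\delta_m=0$ again, together with (4). For $m<n$, the planes with $\theta_k\le1/L$ contribute to $g(m)$ at most

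$$
\lambda\sum_{\theta_k\le1/L}\alpha_k^2\sum_j|\delta_j|\,\big|\cos((m-j)\theta_k)-1\big|\le2s\lambda\eta\|\delta\|_1=o(1)
$$

in absolute value. For the remaining part $g_1$, Lemma 1 gives $\mathbb E_ng_1^2\to0$ and $\mathbb E_n(\cosh g_1-1)\to0$. Since $|e^x-1|\le|x|+2(\cosh x-1)$, it follows that $\mathbb E_n|e^g-1|\to0$.

The function $\rho$ is bounded on $[0,s]$, so (12) now gives

$$
Z_q(n)=Le^{\kappa_L}\Big(\int_0^s\rho+o(1)\Big),\qquad Z_q(L)=Le^{\kappa_L}(1+o(1)).
$$

By Lemma 4, the ratio tends to $F_r(s)$. ∎

*Proof of Corollary 1.* Counting planes gives, for $1\le n\le\theta$,

$$
\left|S(n)-\Big(1-\chi\frac{\log n}{\log\theta}\Big)\right|\le\frac2d,\qquad\eta\le\frac{\chi\log2}{\log\theta}+\frac2d.
$$

**Part (a).** The hypotheses imply $\eta\le3/\log\theta$ and $S(L)\ge1/(2r_L)$. Lemma 2 gives the claim about stable rank.

For the rest, constants may depend on $\varepsilon$ and the bound for $r_L$. Since $\Lambda=\log L+O(1)$ and $L<\theta$, we have $A=O(1)$. Also,

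$$
1-\frac{S(n)}{S(L)}=(r_L-1)\frac{\log(n/L)}{\log L}+O(1/d).
$$

The left side lies in $[0,1]$. Multiply it by $\lambda S(L)=\log L+O(1)$ and use $d\ge\log L$. This gives $D(n)=(r_L-1)\log(n/L)+O(1)$, and (7) proves the two bounds.

**Part (b).** Here $\log\theta$ is of order $\log L$, so part (a) eventually applies. Thus $A$ is bounded and $\operatorname{sr}(L)\to r$.

Every fixed band $(a/L,b/L]$ eventually lies inside $[1/\theta,1]$. Its energy is $\chi\log(b/a)/\log\theta+O(1/d)$. Multiply by $\Lambda/S(L)\sim r\log L$. Since $\chi\log L/\log\theta\to1-1/r$ and $d/\log L\to\infty$, the product tends to $(r-1)\log(b/a)$. This is (3). ∎
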